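# Risk-free use of unlabeled data in novelty detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unlabeled sample can greatly improve a novelty detector when it contains many novelties, and can damage it when it contains few. We ask whether the damage can be avoided entirely. Given an inductive detector, is there a semi-supervised one whose false positive and false negative rates are no larger for any distribution, and are smaller for some? For a thresholded kernel density estimate, the answer depends on the sign of the Fourier transform of the kernel. If the transform is nonnegative, as for the Gaussian kernel, no amount of unlabeled data permits an improvement. If it takes a negative value, as for the Epanechnikov and box kernels, an improvement exists. Moreover, the gain does not vanish as the samples grow, and there are distributions at which it takes the false negative rate from one to nearly zero.

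We also show that slight randomization changes the answer. Suppose an inductive detector leaves a vanishing fraction of the nominal sample unused and reverses its decision with a subexponentially small probability. Then it is dominated by a consistent semi-supervised detector. An exponentially small probability is not enough.

## 1 Introduction

A novelty detector is trained on a sample $Z=(Z_1,\dots,Z_m)$ from a nominal distribution $P_0$, and should raise an alarm on points from an unknown novelty distribution $P_1$. An *inductive* detector uses $Z$ alone, usually by flagging points where an estimate of the nominal density is low. Blanchard, Lee and Scott [2009] proposed to use in addition an unlabeled sample $U=(U_1,\dots,U_n)$ from

$$P_X=(1-\pi)P_0+\pi P_1 .$$

They showed that classifying $Z$ against $U$ gives a consistent detector whenever $\pi>0$.

Since this fails at $\pi=0$, they also asked for a hybrid that falls back on the inductive method. Their hybrid adds artificial uniform points to $U$. It satisfies a regret bound in each of the two cases, but it can lose to the inductive detector, and in their experiments it often does when $\pi$ is small.

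We study the exact form of their question. Can a semi-supervised detector be at least as good as a given inductive one for *every* $P_0$, $P_1$ and $\pi$, at the given sample sizes, and better for some? In the language of decision theory, is it admissible to ignore the unlabeled sample?

One might expect all consistent level set estimators to behave alike in this respect, since they converge to the same rule. They do not. We prove that a thresholded kernel density estimate is admissible when the kernel is positive definite. For the other kernels we construct a detector with exactly the same false positive rate and a false negative rate that is never larger. The difference stays bounded away from zero whenever the likelihood ratio of $P_1$ to $P_0$ is not constant on the boundary of a regular level set. Thus the Gaussian and Epanechnikov detectors have the same limit, yet the first cannot be improved at all, while the second can be improved by a constant.

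We then give a hybrid for slightly randomized inductive detectors. It never loses to the inductive detector, and it nearly matches any chosen semi-supervised learner.

Section 2 discusses earlier work, and Section 3 defines domination. Sections 4 and 5 treat the two kinds of kernels. Section 6 presents the hybrid, and Section 7 concludes. The two longer proofs are in the appendix.

## 2 Related work

*Semi-supervised novelty detection:* The guarantees of Blanchard et al. [2009] compare a detector with the best member of a class, up to error terms. Marandon et al. [2024] combine the same reduction with conformal calibration, obtaining finite-sample control of the false discovery rate together with power bounds. These results do not compare a semi-supervised detector with an inductive one at every distribution.

*Safe semi-supervised learning:* Li and Zhou [2015], Loog [2016] and Krijthe and Loog [2018] study classifiers that are never worse than their supervised counterparts. They assume labels from both classes, and compare losses on the observed points under worst-case labelings. We have labels from one class and compare error probabilities on a new point.

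*Admissibility:* Cline [1988] showed that a kernel is admissible for mean integrated squared error, among kernel estimators, exactly when its Fourier transform takes values in $[0,1]$. Our criterion resembles his, but the loss and the mechanism are different. In particular, changing the kernel cannot help here, since no inductive detector improves on another (Section 3). Vovk [2025] shows that inductive conformal predictors are inadmissible among predictors valid for i.i.d. data. His improvements lower the $p$-values, and so raise the actual false positive rate within the permitted level. Ours leave that rate unchanged.

*Monotone learning:* Pestov [2022] and Bousquet et al. [2022] construct consistent classifiers whose expected error never increases with the sample size. Section 6 borrows from the latter the idea of paying for the errors of a validation step with a little randomization. Our setting has two error rates, one of which must be held exactly fixed while the other cannot be observed.

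## 3 Domination

A *detector* is a universally measurable function $D(Z,U,x)\in[0,1]$, the probability of an alarm at $x$. It is *inductive* if it does not depend on $U$. The two samples are i.i.d. and independent of each other. With independent test points $X_0\sim P_0$, $X_1\sim P_1$ and $X\sim P_X$, put

$$R_0(D)=E\,D(Z,U,X_0),\qquad R_1(D)=1-E\,D(Z,U,X_1),\qquad R_X(D)=1-E\,D(Z,U,X).$$

Thus $R_0$ and $R_1$ are the false positive rate (FPR) and false negative rate (FNR), averaged over the training data.

**Definition 1** *A detector $D$* dominates *$I$ if $R_0(D)\le R_0(I)$ and $R_1(D)\le R_1(I)$ for all $P_0,P_1$ and all $\pi\in[0,1]$. It dominates $I$* at equal FPR *if the first inequality is always an equality.*

Suppose both detectors are inductive. Taking $P_1=P_0$ shows that their FPRs agree, and taking $P_1$ to be a point mass gives $E\,D(Z,x)\ge E\,I(Z,x)$ for all $x$. Equality follows at the atoms of $P_0$. It then follows at every $x$, by adding a vanishing atom there. Any strict improvement must therefore use the unlabeled sample.

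The reduction of Blanchard et al. [2009] lets us verify domination without reference to $P_1$.

**Lemma 2** *If $R_0(D)=R_0(I)$ and $R_X(D)\le R_X(I)$ for all pairs $(P_0,P_X)$, then $D$ dominates $I$ at equal FPR. For $\pi>0$,*

$$R_1(I)-R_1(D)=\pi^{-1}\big(R_X(I)-R_X(D)\big).$$

**Proof** For $\pi>0$ use $R_X=\pi R_1+(1-\pi)(1-R_0)$. For fixed $P_0$ and $P_1$ the error rates are polynomials in $\pi$, so the inequality extends to $\pi=0$. ■

## 4 Positive definite kernels

On an arbitrary space with measurable singletons, consider

$$I(Z,x)=\mathbf 1\{S<T\},\qquad S=s(x)+\sum_{i=1}^m K(x,Z_i). \tag{1}$$

Here $s$ is a fixed function and $K$ is symmetric. We call $K$ positive definite if all its Gram matrices are positive semidefinite. The threshold $T$ may be constant. It may also be a symmetric function of the $m+1$ points $(Z,x)$, as in conformal calibration. Gaussian kernel estimates, histograms and fixed scores all have this form with a positive definite $K$.

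**Theorem 3** *Let $K$ be positive definite and let $m,n$ be arbitrary.*

*(a) If $T$ is constant and $D$ dominates $I$, then $D=I$.*

*(b) If $T$ is symmetric and $D$ dominates $I$ at equal FPR, then $D=I$.*

*Both statements hold even if domination is required for only one value of $\pi>0$.*

**Proof** Let $P$ be uniform on a finite set $A$. Write $E$ for expectation when $Z$, $U$ and the test point $X$ are all drawn from $P$, and put $\Delta=D-I$. Take $\phi:A\to\mathbb R$ with mean zero. For small $|\varepsilon|$,

$$P_0=(1+\varepsilon\phi)P,\qquad P_1=\Big(1-\varepsilon\tfrac{1-\pi}{\pi}\phi\Big)P$$

are probability distributions with $P_X=P$. Writing $\Pi=\prod_i(1+\varepsilon\phi(Z_i))$, domination gives

$$E\big[\Delta\,\Pi\,(1+\varepsilon\phi(X))\big]\;\le\;0\;\le\;E\big[\Delta\,\Pi\,\big(1-\varepsilon\tfrac{1-\pi}{\pi}\phi(X)\big)\big]. \tag{2}$$

At $\varepsilon=0$ we get $E\Delta=0$. Subtracting the two sides gives $\varepsilon E[\Delta\Pi\phi(X)]\le0$ for both signs of $\varepsilon$. The terms of first and second order therefore satisfy

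$$E[\Delta\phi(X)]=0,\qquad E\Big[\Delta\,\phi(X)\sum_i\phi(Z_i)\Big]\le 0. \tag{3}$$

The left side of (2) is maximal at $\varepsilon=0$, so also $E[\Delta\sum_i\phi(Z_i)]=0$. Consequently (3) remains true when a constant is added to $\phi$, and hence holds for every $\phi$.

On $A$ we can write $K(x,z)=\sum_l\phi_l(x)\phi_l(z)$. Applying (3) to $s$ and to the $\phi_l$ yields $E[\Delta S]\le0$.

Next, $E[\Delta T]=0$. In case (a) this follows from $E\Delta=0$. In case (b), with $P_X=P$ fixed, $R_0(D)-R_0(I)$ is a homogeneous polynomial in the masses of $P_0$. It vanishes near $P$, and hence identically. So $\Delta$ has conditional mean zero given the unordered points $(Z,X)$, and these determine $T$.

We conclude that $E[\Delta(S-T)]\le0$. But $\Delta\le0$ where $S<T$ and $\Delta\ge0$ elsewhere, so $\Delta$ must vanish where $S<T$. Then $\Delta\ge0$ everywhere, and $E\Delta=0$ forces $\Delta=0$ on $A^{m+n+1}$. The set $A$ was arbitrary. ■

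The proof never varies $P_X$. Even exact knowledge of the unlabeled distribution would therefore not help.

## 5 Kernels that are not positive definite

We now work on $\mathbb R^d$ with the detector

$$I_m(Z,x)=\mathbf 1\{\widehat h(x)<T\},\qquad \widehat h(x)=\frac1{mb^d}\sum_{i=1}^mK\Big(\frac{x-Z_i}{b}\Big),$$

under the following conditions.

**(K)** The kernel is even and nonnegative, integrates to one, and is continuous at the origin and almost everywhere. It is bounded by a multiple of $(1+|x|)^{-d-1}$.

**(S)** As $m\to\infty$, the bandwidth satisfies $b\to0$ and $mb^d\to\infty$. Also $n\ge c_0m$ for a constant $c_0>0$.

We allow two thresholds. The *fixed* threshold is a constant $T=t>0$. The *conformal* threshold at level $\alpha\in(0,1)$ is obtained by evaluating, at each of the $m+1$ points $(Z,x)$, the estimate built from the other $m$. Then $T$ is the $(\lfloor\alpha(m+1)\rfloor+1)$-th smallest value. This ensures $R_0\le\alpha$ [Lei et al., 2013].

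Call a triple $(P_0,P_1,\pi)$ *regular* if $0<\pi<1$ and $P_0,P_1$ have bounded continuous densities $h_0,h_1$. Write $h_X$ for the density of $P_X$, and put

$$\ell=h_1/h_0,\qquad r=h_X/h_0=1-\pi+\pi\ell .$$

In the conformal case let $t$ be the $\alpha$-quantile of $h_0(X_0)$. It is positive, and it is unique because $h_0$ is continuous. For either threshold, $I_m$ estimates the set $\{h_0<t\}$.

**Theorem 4** *Assume* **(K)** *and* **(S)***, and suppose that the Fourier transform of $K$ takes a negative value. Use either threshold.*

*(a) There are detectors $D_m$, dominating $I_m$ at equal FPR for every $m$, such that*

$$\liminf_{m\to\infty}\big(R_1(I_m)-R_1(D_m)\big)>0$$

*for every regular triple with the following property. The set $\{h_0=t\}$ contains a point $u$ in the closure of $\{h_0<t\}$ and a point $v$ in the closure of $\{h_0>t\}$ with $\ell(u)<\ell(v)$.*

*(b) For all $\pi,\beta\in(0,1)$ there are detectors $D_m$, dominating $I_m$ at equal FPR for every $m$, and a regular triple with this $\pi$, such that*

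$$R_1(I_m)\to1,\qquad \limsup_{m\to\infty} R_1(D_m)\le\beta .$$

If $h_0$ has nonzero gradient on $\{h_0=t\}$, the property in (a) says only that $\ell$ is not constant there. By the Neyman-Pearson lemma, constancy is necessary for the level set to be optimal. So a single sequence of detectors gains whenever this necessary condition fails, and never loses.

The theorem applies to every kernel proportional to $(1-|x|^2)^j\mathbf 1\{|x|\le1\}$ with $j\ge0$, because the Fourier transform has the sign of a Bessel function. These include the box, Epanechnikov and biweight kernels. With the box kernel and a fixed threshold, $I_m$ is the familiar rule that flags $x$ when its $k$-th nearest nominal neighbor is farther than $b$.

The idea is as follows. At $\pi=0$, domination forbids any change in the average alarm probability at a nominal point. Every change we make must therefore be offset on other training samples. A negative Fourier coefficient supplies suitable samples, because a ripple in the nominal data at that frequency *lowers* the estimate on the crests. The inductive detector then flags the places where nominal points are in excess, and correcting this is beneficial. We use these corrections to offset a transfer of alarms on the samples that are typical under contamination.

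The next result makes this precise. It says that almost all the alarms on one cube can be moved to another, provided the density on both is close to the threshold. For a cube $C$ and a translate $C'$, let $x'$ denote the image of $x$ under the translation.

**Proposition 5** *Under the assumptions of Theorem 4, let $\nu,\theta>0$ and $0<\kappa<1/2$. There are $\varepsilon,\delta_0>0$, depending only on $K,\nu,\theta$, with the following property. Let $0<\delta\le\delta_0$ and $\eta=\varepsilon\delta^d$, and let $C,C'$ be disjoint closed cubes, one a translate of the other. Then there are detectors $D_m$, dominating $I_m$ at equal FPR, such that*

$$\liminf_{m\to\infty}\big(R_1(I_m)-R_1(D_m)\big)\ge2\kappa\int_Ch_0(x)\big(\ell(x')-\ell(x)\big)\,dx \tag{4}$$

*for every regular triple that satisfies, for all $x\in C$:*

1. *$t-\eta\le h_0(x)\le t-\eta/2$ and $t+\eta/2\le h_0(x')\le t+\eta$;*
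2. *$r(x')\ge e^\theta r(x)$;*
3. *$\nu\le h_0\le1/\nu$ and $c_0h_X\ge\nu$, at both $x$ and $x'$.*

The proof is in Appendix A.

**Proof of Theorem 4** (a) Take $\kappa=1/4$. Enumerate the sequences $D_m^{(j)}$ given by the proposition for rational $\nu,\theta,\delta$ and cubes with rational vertices, and put $D_m=\sum_{j\ge1}2^{-j}D_m^{(j)}$. Error rates are affine in the detector, so $D_m$ dominates $I_m$ at equal FPR. It suffices to find one term with a positive limiting gain.

By continuity, conditions 2 and 3 hold for some rational $\nu,\theta$ and all pairs $x,x'$ in small disjoint balls around $u$ and $v$. On the first ball $h_0$ takes every value slightly below $t$, and on the second every value slightly above. For small rational $\delta$, the strict forms of the inequalities in condition 1 therefore define nonempty open subsets of the two balls. These contain rational cubes of equal size, for which the right side of (4) is positive.

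(b) In the conformal case choose any $t>0$. Fix small disjoint cubes $C,C'$. Let $h_1$ be continuous, constant on $C'$ with $P_1(C')\ge1-\beta/3$, and supported in a slightly larger cube $C''$ disjoint from $C$. For each small $\eta$, choose a bounded continuous density $h_0$ equal to $t-\eta$ on $C$ and to $t+\eta$ on $C''$. In the conformal case, let it also equal $t$ on a set of mass greater than $\max(\alpha,1-\alpha)$, so that the quantile is $t$.

Since $h_0>t$ on the support of $h_1$, we have $R_1(I_m)\to1$. Conditions 2 and 3 hold with $\nu,\theta$ independent of $\eta$, so the proposition applies for arbitrarily small $\eta$. The right side of (4) equals $2\kappa P_1(C')(t-\eta)/(t+\eta)$. This exceeds $1-\beta$ when $\eta$ is small and $\kappa$ is close to $1/2$. ■

By Bochner's theorem, a continuous integrable kernel is positive definite exactly when its Fourier transform is nonnegative. Theorems 3 and 4 thus give a complete answer for such kernels.

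**Corollary 6** *Let $K$ be continuous, assume* **(K)** *and* **(S)***, and use either threshold. For all sufficiently large $m$, the following are equivalent.*

1. *Some detector dominates $I_m$ at equal FPR and has strictly smaller FNR for some triple.*
2. *The Fourier transform of $K$ takes a negative value.*

*For the fixed threshold, the words "at equal FPR" may be omitted.*

## 6 Randomized detectors and an exact hybrid

Theorem 3 depends on $I$ taking only the values 0 and 1. We now show that very little distance from these values is enough to permit a complete improvement.

Let $f$ and $g$ be fixed classifiers with values in $[0,1]$. In applications $f$ is inductive and $g$ is semi-supervised, and we condition on the data used to train them. Fix $\alpha\in(0,1)$ and write $\bar\alpha=\min(\alpha,1-\alpha)$.

**Theorem 7** *Let $N\ge3$ and $\sqrt{(\log N)/N}\le\xi\le\bar\alpha/11$, and put $\gamma=4e^{-\xi^2N}$. Suppose $\gamma\le f\le1-\gamma$. From $2N$ nominal and $N$ unlabeled points one can construct a detector $D$ that dominates $f$ at equal FPR. Whenever $\pi>0$ and both $R_0(f)$ and $R_0(g)$ are within $\xi/2$ of $\alpha$, it satisfies*

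$$R_1(D)\le R_1(g)+11\,\xi\,(\pi^{-1}+\bar\alpha^{-1}). \tag{5}$$

The construction, given in Appendix A, uses one sign test and one count. With $\xi=\sqrt{(\log N)/N}$, it requires $f$ to reverse its decision with probability $4/N$. The error term in (5) then has the same dependence on $\pi$ and the sample size as Theorem 2 of Blanchard et al. [2009]. Much less randomization suffices for consistency.

**Corollary 8** *Let $n=m$, and let $\gamma_m\to0$ with $\log(1/\gamma_m)=o(m)$. Take any inductive learner and any semi-supervised learner. Run the first on all but a suitable $o(m)$ of the nominal points, calibrate it to level $\alpha$, and clip it to $[\gamma_m,1-\gamma_m]$. The resulting inductive detector is dominated at equal FPR by a detector that is consistent at level $\alpha$ for every triple with $\pi>0$ at which the second learner is consistent.*

**Proof** Choose $N=o(m)$ and $\xi\to0$ such that $N\to\infty$, $\gamma_m=o(\xi)$ and $\xi^2N\ge\max\{\log N,\log(4/\gamma_m)\}$. Reserve $3N$ nominal and $N$ unlabeled points, and train both learners on the rest.

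Calibrate each classifier by mixing it with the constant 0 or 1 until its empirical FPR on $N$ reserved points equals $\alpha$. This preserves consistency. Since $\xi\sqrt N\to\infty$, both FPRs are within $\xi/2$ of $\alpha$ with probability tending to one, also after clipping. Apply Theorem 7 to the remaining reserved points. For the finitely many $m$ at which its conditions fail, use the inductive detector itself. ■

The subexponential condition cannot be dropped.

**Proposition 9** *Let $0<P_0(A)<\alpha$ and $P_1=P_0(\cdot\mid A)$. Suppose that inductive detectors $I_n$ flag a point from $P_1$ with probability at most $e^{-cn}$. If $D_n$ uses $n$ unlabeled points and dominates $I_n$, then $R_1(D_n)\to1$ for all $0<\pi<cP_0(A)$. The optimal FNR at level $\alpha$ is zero.*

**Proof** Apply domination with $\pi=0$ and novelty distribution $P_0(\cdot\mid A^c)$. This shows that, at $\pi=0$, $D_n$ raises at least as many false alarms outside $A$ as $I_n$ does. It therefore raises at most as many inside $A$, and flags a point from $P_1$ with probability at most $e^{-cn}$. Since $P_X\le(1+\pi/P_0(A))P_0$, contamination multiplies this probability by at most $e^{n\pi/P_0(A)}$. Finally, the classifier $\mathbf 1_A$ has FPR below $\alpha$ and FNR zero. ■

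## 7 Conclusions

Whether unlabeled data can be used without risk is not determined by the limit of the inductive method. For kernel density detectors it is determined by positive definiteness. When an improvement exists, it can change the limiting error rate. With subexponentially small randomization and a few spare nominal points, it can extend to full consistency.

Theorem 4 is an existence result. The range of densities around the threshold in which our construction acts is narrow, and we do not know the largest possible gain. We also do not know whether a conformally calibrated Gaussian detector can be dominated by one whose FPR is sometimes strictly smaller. A characterization covering all inductive detectors, including the one-class support vector machine, remains open.

## Appendix A: Proofs

### Lemma used in the proof of Proposition 5

**Lemma 10** *Assume* **(K)** *and that the Fourier transform of $K$ takes a negative value. There are distinct points $y_1,\dots,y_J$, with $K$ continuous at every $y_i-y_j$, and nonzero integers $\sigma_1,\dots,\sigma_J$ with sum zero, such that*

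$$-\operatorname{sign}(\sigma_i)\sum_j\sigma_jK(y_i-y_j)\ge\|K\|_\infty+3\qquad\text{for all }i .$$

**Proof** The Fourier transform of $K$ is continuous and even. Hence there is a real Schwartz function $\phi$ with $\|\phi\|_1=1$ and

$$Q:=\iint K(x-y)\phi(x)\phi(y)\,dx\,dy<0 .$$

Draw $Y_1,\dots,Y_l$ independently with density $|\phi|$. The quadratic form of the matrix $(K(Y_i-Y_j))$ at the vector $(\operatorname{sign}\phi(Y_i))$ has mean $lK(0)+l(l-1)Q$, which is negative for large $l$. Almost surely the points are distinct and their differences are continuity points of $K$. So some such configuration has a negative eigenvalue.

Take a corresponding eigenvector $\sigma$ and discard the points where it vanishes. Then $\sigma_i\sum_j\sigma_jK(y_i-y_j)<0$ for each $i$. These inequalities are strict, so we may take $\sigma$ rational. Append a distant translate of the configuration, with coefficients $-\sigma$, chosen so that all differences remain continuity points. The sum is now zero, and the inequalities persist because $K$ vanishes at infinity. Finally, multiply $\sigma$ by a suitable large integer. ■

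### Proof of Proposition 5

We modify $I_m$ by moving between count tables with fixed margins. The correspondence between such moves and differences of monomials is familiar from Diaconis and Sturmfels [1998].

*Cells.* Take the points of Lemma 10, and let $\delta<\min_{i\ne j}\|y_i-y_j\|_\infty$. An *anchor* is a point $a\in C\cap\delta b\mathbb Z^d$. It defines two *blocks* of cells,

$$E_i=a+by_i+[0,\delta b)^d,\qquad E_{J+i}=a'+by_i+[0,\delta b)^d,\qquad 1\le i\le J .$$

Put $k=m(\delta b)^d$ and $L=\lfloor\varepsilon k\rfloor$, where $\varepsilon$ is chosen below. For large $m$, the $2J$ cells of each anchor are disjoint and $L\ge1$. For the other $m$ set $D_m=I_m$.

Extend $\sigma$ to $\mathbb Z^{2J}$ by repeating it on the second block. Choose $i_+,i_-$ in the first block and $j_+,j_-$ in the second such that $\pm\sigma_{i_\pm}>0>\pm\sigma_{j_\pm}$. With $e_i$ the unit vectors, define

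$$\tau^\pm=\pm\sigma+e_{i_\pm}-e_{j_\pm}.$$

Each $\tau^\pm$ sums to $1$ on the first block and to $-1$ on the second. Let $G$ be block diagonal with two copies of $(K(y_i-y_j))$. By Lemma 10,

$$-\operatorname{sign}(\tau_i^\pm)\,(G\tau^\pm)_i\ge3\qquad\text{for all }i. \tag{6}$$

Choose $\varepsilon$ so that $4\varepsilon\|\tau^\pm\|_\infty\le\nu$ and $4\varepsilon\|\tau^\pm\|_2^2\le\nu\theta$. Then choose $\delta_0<\min_{i\ne j}\|y_i-y_j\|_\infty$ so that

$$|K(y_i-y_j+w)-K(y_i-y_j)|\le\frac{\varepsilon\nu}{16J}\qquad\text{for all }i,j\text{ and }\|w\|_\infty\le\delta_0. \tag{7}$$

*Steps.* Fix an anchor and arbitrary distributions $P_0,P_X$. Let $p_i=P_0(E_i)$ and $q_i=P_X(E_i)$. Let $z$ and $u$ be the vectors of nominal and unlabeled cell counts. Let $O$ consist of the two lists of training points outside the cells. In multi-index notation, the law of $(O,z,u)$ has the form

$$\Lambda(dO)\,\frac{p^zq^u}{z!\,u!}, \tag{8}$$

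where $O$ determines the totals $|z|$ and $|u|$. The *configuration* $(O,z,u,i)$ is the set of all $(Z,U,x)$ with these values and with $x\in E_i$.

Fix $O$ and a vector $\omega$ of pooled counts, which includes the test point. Put $M(z)=p^zq^{\omega-z}$. A *step* from $z$ to $z^*=z+e_i-e_j$ is defined when $z$, $z^*$ and $u=\omega-z-e_i$ are nonnegative. With weight $w$, it makes two *changes* to the alarm probability:

- it subtracts $w\,z!\,u!$ on $(O,z,u,i)$;
- it adds $w\,z^*!\,u!$ on $(O,z^*,u,j)$.

Since $p^zp_i=p^{z^*}p_j$, formula (8) shows that a step has no effect on $R_0$. Its contribution to the decrease of $R_X$ is

$$\Lambda(dO)\,w\,\big(M(z^*)-M(z)\big). \tag{9}$$

*Moves.* To each anchor and each possible outcome $(O,s,u^\circ)$ of the training data we attach a collection of steps, called a *move*. Put

$$\omega=s+u^\circ+e_{i_-},\qquad w=\frac{\kappa}{s!\,u^\circ!},\qquad s^+=s,\qquad s^-=s+\sigma .$$

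All steps of the move have weight $w$. There are two *main* steps,

$$s^+\to s^++e_{i_-}-e_{j_-}=s^-+\tau^-,\qquad s^-\to s^-+e_{i_+}-e_{j_+}=s^++\tau^+ .$$

In addition, for each sign there is a path of *compensating* steps from $s^\pm-(L-1)\tau^\pm$ to $s^\pm-L\tau^\pm$. Its increments are $e_i-e_j$ with $\tau_i^\pm<0<\tau_j^\pm$, taken in a fixed order. Let $H$ be the number of changes made by the compensating steps. It does not depend on $m$.

Over a move, the differences in (9) telescope to

$$\sum_\pm\Big[M(s^\pm+\tau^\pm)-M(s^\pm)-M(s^\pm-(L-1)\tau^\pm)+M(s^\pm-L\tau^\pm)\Big].$$

If all $p_i,q_i$ are positive and $\rho_\pm=(p/q)^{\tau^\pm}$, this equals

$$\sum_\pm M(s^\pm)\,(\rho_\pm-1)(1-\rho_\pm^{-L})\;\ge\;0. \tag{10}$$

When all steps are defined, the telescoped sum is a polynomial in $p,q$. It is therefore nonnegative for all distributions.

Fix $\kappa'\in(\kappa,1/2)$. We *accept* a move if all its steps are defined and the following two conditions hold.

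**(M1)** $I_m$ is identically 1 on every configuration where the move subtracts, and identically 0 on every configuration where it adds.

**(M2)** Each main change has size at most $\kappa'$, and each compensating change has size at most $(1-2\kappa')/H$.

Acceptance does not involve the distributions. Let $D_m$ be $I_m$ plus the changes of all accepted moves.

A point $(Z,U,x)$ can be affected by each of the $4+H$ changes in the list for at most one move. Indeed, the cell index of the change and the point $x$ determine the anchor. The data then determine $O$, $\omega$ and $s$. By (M1), all changes at this point are directed into $[0,1]$, so at most two of them are main changes. By (M2), their total size is at most one. Hence $D_m$ is a detector. By (10) and Lemma 2, it dominates $I_m$ at equal FPR.

*Typical moves are accepted.* Now take a regular triple satisfying conditions 1–3. Fix $x$ in the interior of $C$, and let $a$ be the anchor with $x\in a+[0,\delta b)^d$. Draw $(O,s,u^\circ)$ from (8). We show that the attached move is accepted with probability tending to one.

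Write $v=\omega-s$. Let $x_i=x$ on the first block and $x_i=x'$ on the second. Since $k\to\infty$,

$$s_i=k\,h_0(x_i)(1+o_P(1)),\qquad v_i=\tfrac nm\,k\,h_X(x_i)(1+o_P(1)). \tag{11}$$

Both are at least $\nu k(1+o_P(1))$. The main changes occur at $z=s+O(1)$, and the compensating changes at $z=s-L\tau^\pm+O(1)$. By the choice of $\varepsilon$, with probability tending to one all these vectors satisfy $|z_i-s_i|\le\min(s_i,v_i)/2$. In particular, all steps are defined.

Consider (M2). Put $B(z)=z!\,(\omega-z)!$. The change at counts $z$ and cell $i$ has size

$$\kappa\,\frac{B(z)}{B(s)}\,\frac{v_{i_-}}{(\omega-z)_i}. \tag{12}$$

As $\sigma$ sums to zero on each block, (11) gives $B(s+\sigma)/B(s)\to1$ in probability. So the two main subtractions tend to $\kappa$. In any step, the addition is $(z_i+1)/z_j$ times the subtraction. The two main additions therefore tend to $\kappa h_0(x)/h_0(x')<\kappa$.

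For the compensating changes, use the elementary bound

$$\log\frac{(y+j)!}{y!}\le j\log y+\frac{j^2}{y}\qquad(|j|\le y/2).$$

It gives

$$\log\frac{B(z)}{B(s)}\le\sum_i(z_i-s_i)\log\frac{s_i}{v_i}+\sum_i(z_i-s_i)^2\Big(\frac1{s_i}+\frac1{v_i}\Big).$$

In the first sum the factor $m/n$ cancels, because $|z|=|s|$. That sum equals $-L\log(r(x')/r(x))+o_P(L)$, which is at most $-\theta L+o_P(L)$. By the choice of $\varepsilon$, the second sum is at most $\theta L/2+o_P(L)$. Hence (12) tends to zero in probability, and (M2) follows.

Consider (M1). For the sample actually drawn, $\widehat h\to h_0(x_i)$ in probability, uniformly on $E_i$. To see this, divide the cell into a fixed number of small cubes, and bound the kernel on each by its upper and lower envelopes. By (K), the integrals of the envelopes approach one as the division is refined. The corresponding kernel sums have variance $O(1/(mb^d))$.

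Now keep $O$, replace the counts $s$ by $z$, and place the points anywhere within their cells. The points of the other block contribute $o_P(1)$ to the estimate on $E_i$, because $K$ vanishes at infinity. Also $|z|+|s|\le4Jk\nu^{-1}(1+o_P(1))$. Thus (7) gives, uniformly over the configuration,

$$\Big|\widehat h-h_0(x_i)-\frac{(G(z-s))_i}{mb^d}\Big|\le\frac\eta4+o_P(1). \tag{13}$$

The threshold is $t+o_P(1)$, also uniformly over these configurations. This needs proof only in the conformal case. For the original sample, the leave-one-out estimates differ from the values $h_0(Z_l)$ by $o(1)$ in mean. Fix $\zeta>0$. Altering the $O_P(k)$ points in the cells changes the estimates by $o_P(1)$, uniformly at distance more than $\zeta$ from $x$ and $x'$. The remaining points form a fraction $O(\zeta^d)+o_P(1)$ of the sample. Since $\zeta$ is arbitrary and the limiting quantile is unique, the claim follows.

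At a main change, the last term inside (13) is $o(1)$. Condition 1 then shows that $I_m=1$ on the first block and $I_m=0$ on the second, as required.

At a compensating change, $(G(z-s))_i/(mb^d)\to-\eta(G\tau^\pm)_i$. By (6), this limit has the sign of $\tau_i^\pm$ and absolute value at least $3\eta$, whereas $|h_0(x_i)-t|\le\eta$. So $I_m=1$ where $\tau^\pm_i<0$ and $I_m=0$ where $\tau_i^\pm>0$. This proves (M1).

*The gain.* By (8), $\Lambda(dO)\,wM(s)$ is $\kappa q_{i_-}$ times the law of $(O,s,u^\circ)$. By (9) and (10), the accepted moves of our anchor therefore decrease $R_X$ by

$$\kappa\,q_{i_-}\Pr(\text{accepted})\Big[(\rho_+-1)(1-\rho_+^{-L})+(p/q)^\sigma(\rho_--1)(1-\rho_-^{-L})\Big].$$

Here $q_{i_-}/(\delta b)^d\to h_X(x)$, $(p/q)^\sigma\to1$, and $\rho_\pm\to r(x')/r(x)>1$. Every anchor contributes a nonnegative amount, so Fatou's lemma yields

$$\liminf_{m\to\infty}\big(R_X(I_m)-R_X(D_m)\big)\ge2\kappa\int_Ch_X(x)\Big(\frac{r(x')}{r(x)}-1\Big)dx=2\kappa\pi\int_Ch_0(x)\big(\ell(x')-\ell(x)\big)dx .$$

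Lemma 2 now gives (4). ■

### Proof of Theorem 7

*Construction.* Put $\lambda=11\xi/\bar\alpha$, $\tilde g=(1-\lambda)g+\lambda\alpha$ and $\phi=\tilde g-f$. Then $11\xi\le\tilde g\le1-11\xi$. The assumptions imply $\xi\le1/22$, $\xi N\ge22$ and $\gamma\le\xi$. Give each sample point $x$ an independent mark in $\{-1,1\}$ with mean $\phi(x)$. Write $\Theta=P_X\phi-P_0\phi$ for the difference of the mean marks.

Pair $N$ nominal points with the $N$ unlabeled points. Apply the one-sided randomized sign test of exact level $\gamma/2$ to the pairs with unequal marks, rejecting when the unlabeled mark is too often the larger. Let $\psi\in\{0,1\}$ indicate rejection. The probabilities of the two kinds of unequal pairs differ by $\Theta/2$. Since the power of the sign test is monotone,

$$(E\psi-\gamma/2)\,\Theta\ge0. \tag{14}$$

Let $S$ be the sum of the marks of the other $N$ nominal points. Define

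$$\chi(y)=\exp\big(-\xi(|y|-2\xi N)_+\big),\qquad V(e)=\chi(S+e)\Big(e-\frac{S+e}{N+1}\Big),\quad e=\pm1 .$$

Write $V(e)=Ae+B$, and set

$$D(x)=f(x)+(\psi-\gamma/2)\big(A\phi(x)+B\big).$$

Averaging over the marks and the randomization of the test makes this a function of $(Z,U,x)$ with the same error rates.

*Range.* Let $\bar\chi=\max\chi(S\pm1)$. We have

$$A=\frac{\chi(S+1)(N-S)+\chi(S-1)(N+S)}{2(N+1)},\qquad B=\frac{\chi(S+1)(N-S)-\chi(S-1)(N+S)}{2(N+1)} .$$

As $\log\chi$ is $\xi$-Lipschitz, $\bar\chi/2\le A\le1$ and $|B|\le\bar\chi(\xi+|S|/N)$. If $|S|\le4\xi N$, this gives $|B|\le10\xi A$. Otherwise $\bar\chi\le\gamma/4$, and $|B|\le\gamma/2$.

When $\psi=0$, the bound $|V|\le2$ gives $|D-f|\le\gamma$. When $\psi=1$, put $A'=(1-\gamma/2)A$. Then

$$D=(1-A')f+A'\tilde g+(1-\gamma/2)B .$$

The sum of the first two terms is at distance at least $\gamma+10\xi A'$ from 0 and 1, which covers the third. In both cases $0\le D\le1$.

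*Domination.* If $e$ is the mark of a fresh nominal point, exchangeability of the $N+1$ marks gives $EV(e)=0$. That is, $EA\cdot P_0\phi+EB=0$. Since $\psi$ is independent of $S$,

$$R_0(D)=R_0(f),\qquad R_X(f)-R_X(D)=(E\psi-\gamma/2)\,EA\cdot\Theta .$$

The last quantity is nonnegative by (14), so Lemma 2 applies.

*Comparison with $g$.* Under the additional assumption, $|P_0\phi|\le\xi$. Hoeffding's inequality gives

$$\Pr(|S|>2\xi N-1)\le2e^{\xi-\xi^2N/2}\le3\xi ,$$

and hence $EA\ge1-4\xi$.

Let $\Sigma$ be half the sum of the differences of marks within the pairs, so that $E\Sigma=N\Theta/2$. By Hoeffding's inequality, the sign test rejects whenever $\Sigma\ge3\xi N/2$. If $\Theta\ge6\xi$, the same inequality shows that this event has probability at least $1-\gamma/4$. In that case, since $\Theta\le2$,

$$R_X(f)-R_X(D)\ge(1-5\xi)\Theta\ge\Theta-10\xi .$$

The bound $\Theta-10\xi$ also holds when $\Theta<6\xi$, because the left side is nonnegative.

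Finally, $\Theta=\pi\big(R_1(f)-R_1(\tilde g)-P_0\phi\big)$. Lemma 2 gives

$$R_1(D)\le R_1(\tilde g)+\xi+10\xi/\pi\le R_1(g)+\lambda+11\xi/\pi ,$$

which is (5). ■
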